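# On Enumerating the k-Best Bayesian Networks at the Cost of One

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal Bayesian network structure over $n$ variables can be found in time $2^n$, up to polynomial factors. Existing methods for the $k$ best structures may pay this cost $k$ times. We show that it essentially has to be paid only once. For every decomposable score, the $k$ best DAGs can be enumerated in time $(2^n+k)\,2^{o(n)}$. The same holds for the $k$ best Markov equivalence classes, when equivalent DAGs have equal scores. Both bounds are optimal up to the factor $2^{o(n)}$. For the MDL score, under a mild bound on the size of the dataset, that factor becomes polynomial unless $k$ is close to $2^n$. In particular, the $1.99^n$ best classes cost only polynomially more than the dynamic program for one optimal DAG.

**Keywords:** Bayesian networks, structure learning, Markov equivalence, enumeration

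## 1. Introduction

Score-based structure learning looks for a directed acyclic graph (DAG) that fits a dataset well. When data are scarce, many DAGs fit almost equally well, and one wants the $k$ best. Since Markov equivalent DAGs describe the same model, the $k$ best equivalence classes are usually more informative still.

Dynamic programming finds one optimal DAG in time $O^*(2^n)$, where $O^*$ hides factors polynomial in $n$ (Silander & Myllymäki, 2006). Its extensions to the $k$ best DAGs and classes keep $k$ solutions for each of the $2^n$ sets of variables (Tian et al., 2010; Chen & Tian, 2014). Heuristic search is much faster in practice, and Chen, Darwiche & Choi (2018) extended its reach by bounding the number of parents under the MDL score. Such a bound shortens the list of families, but it does not remove the product $k\cdot 2^n$. Even one sparse DAG can be assembled through exponentially many partial DAGs.

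In this paper, we replace the product by a sum. More specifically, we prune partial structures so that each complete structure can still be assembled, but only in a few ways. This gives the following deterministic algorithms, each of which lists structures by increasing score.

| structures | parents | preprocessing | time per structure | result |
|---|---|---|---|---|
| DAGs or classes | $\le d$ | $O^*(2^n)$ | $n^{O(d\log n)}$, amortized | Corollary 1 |
| DAGs | any | $2^{n+O(\sqrt n\log^{3/2}n)}$ | $n^{O(1)}$ | Corollary 2 |
| classes | $\le d$ | $2^{n+O(d\sqrt n\log^{3/2}n)}$ | $n^{O(1)}$ | Theorem 4 |
| classes | any | $2^{n+O(n^{5/6}\log n)}$ | $2^{O(n^{5/6}\log n)}$ | Theorem 6 |

For the MDL score, the first three rows combine with a bound on the number of parents. They give time $O^*(2^n+k)$ whenever $k\le(2-\epsilon)^n$ or $k\ge(2+\epsilon)^n$.

Section 2 reviews the problem and earlier work. Section 3 develops the pruning techniques, Section 4 applies them to the MDL score, and Section 5 concludes. The longer proofs are in the Appendix.

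## 2. Technical Preliminaries and Related Work

Upper case letters ($X$) are variables, and bold letters ($\mathbf U$) are sets of variables. We identify the set $\mathbf V$ of all variables with $\{1,\dots,n\}$, so that variables can be compared, and write $[j]=\{1,\dots,j\}$. Logarithms are binary.

In a DAG, $\mathrm{Pa}(X)$ is the parent set of $X$, and $\mathrm{Fa}(X)=\mathrm{Pa}(X)\cup\{X\}$. The set $\mathrm{An}(\mathbf Q)$ of ancestors of $\mathbf Q$ includes $\mathbf Q$. A set $\mathbf S$ is *ancestral* if $\mathrm{An}(\mathbf S)=\mathbf S$. A *root* has no parents and a *leaf* has no children. The subgraph of $G$ induced by $\mathbf S$ is $G[\mathbf S]$.

### 2.1. Markov Equivalence

A *v-structure* is a pattern $A\to Y\leftarrow B$ with $A$ and $B$ nonadjacent. Two DAGs are equivalent iff they have the same skeleton and v-structures (Verma & Pearl, 1990). Hence a class $E$ induces a class $E[\mathbf S]$ on each set $\mathbf S$.

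An edge is *compelled* if it has the same direction in all members of the class. The connected components of the other edges are the *chain components*. We use three known facts.

- **(F1)** Variables in one chain component have the same compelled parents (Andersson et al., 1997). Consequently no edge inside a component is compelled, and no v-structure lies inside a component.
- **(F2)** Call $X\to Y$ *covered* if $\mathrm{Pa}(Y)=\mathrm{Fa}(X)$. Equivalent DAGs are connected by reversals of covered edges (Chickering, 1995). Consequently they have the same maximum number of parents.
- **(F3)** If a DAG has no v-structure, then each of its variables is a root of some equivalent DAG. This follows by starting maximum cardinality search at that variable in the skeleton, which is chordal (Tarjan & Yannakakis, 1984).

### 2.2. Scores

We minimize a *decomposable* score, which is a sum of local scores $\mathsf{score}(X\mathbf U)$ over the variables $X$ and their parent sets $\mathbf U$. Whenever we enumerate classes, we assume that equivalent DAGs have equal scores, as they do under MDL and BDeu. A limit of $d\ge1$ parents is imposed by giving larger families the score $\infty$. Other local scores are finite. A table look-up, addition or comparison counts as one step.

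We may assume that there are no ties, by comparing tied structures on a secondary decomposable score. For DAGs, give each possible directed edge its own power of two. For classes, give each set $\mathbf T$ of two or three variables its own power of two, and charge it to $X$ when $X\in\mathbf T\subseteq\mathrm{Fa}(X)$. A set is charged at most once, and exactly when it induces an edge, a triangle or a v-structure. So the total identifies the class. This is the characteristic imset of Studený et al. (2010).

For general scores, time $\Omega(2^n+k)$ is necessary. To see the first term, let $\mathsf{score}(X\mathbf U)=g(\mathbf U\cup\{X\})-g(\mathbf U)$, where $g$ is $-1$ on one unknown nonempty set and $0$ elsewhere. Equivalent DAGs have equal scores by (F2). An optimal DAG has the unknown set as a family, and each look-up examines only two sets.

### 2.3. Enumerating the k-Best Structures

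Besides dynamic programming, earlier methods solve a sequence of integer programs (Cussens et al., 2013) or collect all DAGs below a score threshold (Liao et al., 2019). Chen et al. (2015) run A* on the *BN graph*. Its nodes are DAGs over subsets of $\mathbf V$, and its edges add a leaf. The *EC graph* of Chen et al. (2016) has classes in place of DAGs, and they also reduce it to a tree.

We know of no worst-case bound for these methods better than $O^*(k2^n)$. For DAGs, an additive bound follows by combining the decomposition into layers (Talvitie et al., 2019) with $k$ shortest paths (Eppstein, 1998), but its first term is at least $3^n$. For classes, we know of no earlier bound $O^*(c^n+k)$ for any constant $c$.

Two neighboring problems are sampling DAGs, which Harviainen & Koivisto (2024) do in expected time $O(2.829^n)$, and listing the members of one class (Wienöbst et al., 2023).

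## 3. Pruning Partial Structures While Enumerating

We give two techniques. The first tests a whole partial structure and uses only the standard heuristic. The second tests one family at a time, which allows an exact heuristic for the pruned space to be tabulated.

### 3.1. Pruning with a Global Test

Suppose that at most $d$ parents are allowed. Let $h(\mathbf V)=0$ and

$$h(\mathbf S)=\min_{X\notin\mathbf S}\Big[\min_{\mathbf U\subseteq\mathbf S}\mathsf{score}(X\mathbf U)+h(\mathbf S\cup\{X\})\Big].$$

This is the usual table for a single optimum, and it takes time $O^*(2^n)$ to compute. A* ranks a node over $\mathbf S$ by its score plus $h(\mathbf S)$. This *value* is the score of the node's best completion.

A *leaf of a class* is a leaf of one of its members. To test whether $X$ is one, direct all its edges toward it in any member and check equivalence. A leaf of a node over $\mathbf S$ is *late* if it is greater than some variable outside $\mathbf S$.

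> **Pruning rule.** Discard every node with more than $p=d(\lfloor\log n\rfloor+2)$ late leaves.

For example, all $2^n$ edgeless nodes lie on paths to the edgeless DAG over $\mathbf V$. The rule keeps only those that consist of an initial segment $[j]$ and at most $p$ further variables. Every structure behaves in a similar way.

**Theorem 1.** *Let $E$ be a class over $\mathbf V$ with at most $d$ parents per variable.*

1. *Some path of the EC graph from the empty node to $E$ survives the rule.*
2. *Of all nodes on paths to $E$ in the unpruned graph, at most $(n+1)^{p+1}$ survive.*

*The same holds for a DAG in the BN graph.*

The second part holds because a partial structure of $E$ is determined by its leaves, as a convex set is by its extreme points. Farber & Jamison (1986) developed this view for chordal graphs, and the leaves of a class are the removable variables of Dor & Tarsi (1992).

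**Corollary 1.** *With at most $d$ parents, the $k$ best DAGs or classes can be enumerated in time $O^*(2^n)+k\,n^{O(d\log n)}$.*

Indeed, run A* with duplicate detection on the pruned graph, and continue after each goal. For each structure not yet output, the queue holds a node of its surviving path, whose value is at most that structure's score. So the outputs are in order, and every node expanded up to the $k$-th output has value at most the $k$-th best score. The best completion of such a node is one of the $k$ best structures. By Theorem 1, at most $k(n+1)^{p+1}$ nodes are expanded, and each has at most $(n+1)^{d+1}$ successors.

### 3.2. Pruning with Local Tests

We next describe a machine that builds each DAG in at most one way, while remembering little beyond the set of variables already placed. A depth-first order would do this, but its stack may be long. We therefore postpone the children of a small set $\mathbf H$ of variables, and restart the stack from each of them in turn. The postponement follows Kahn's (1962) topological sort. Cutting long paths with a hitting set is an idea of Ullman & Yannakakis (1991).

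Add a dummy variable $0$ with an edge to every variable. It is never counted in a parent set. The machine attaches each variable $X$, with parents $\mathbf U$, to a *predecessor* $Z\in\mathbf U\cup\{0\}$, and gives $X$ a *note*. The note of $Z$ names a set $\mathbf M(Z)\subseteq\mathrm{An}(Z)$. The dummy has an empty note and $\mathbf M(0)=\emptyset$.

A *scheme of size $b$*, where $\log n\le b\le n^{O(1)}$, consists of two polynomial-time functions:

- a summary $\theta(\mathbf U)$ of parent sets, which includes $|\mathbf U|$;
- a rule that computes the note of $X$, and a verdict of *pass* or *fail*, from $X$, $\theta(\mathbf U)$, $\mathbf U\cap\mathbf M(Z)$ and the note of $Z$.

Notes and summaries have $O(b)$ bits, and $|\mathbf M(Z)|=O(b/\log n)$. The *key of $X$ at $Z$* is the pair $(-|\mathbf U\setminus\mathbf M(Z)|,\,X)$, compared lexicographically. Let $\ell=\lceil\sqrt{n\log n}\,\rceil$.

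> **The machine for a set $\mathbf H$.**
>
> A state has a set $\mathbf S$ of *placed* variables, a set $\mathbf F\subseteq\mathbf S\cap\mathbf H$ of *frozen* variables, and a stack $(Z_0,\dots,Z_t)$. It stores the notes of the frozen and stacked variables, and the key of each $Z_{a+1}$ at $Z_a$. Initially $\mathbf S=\mathbf F=\emptyset$ and the stack is $(0)$. There are two moves.
>
> **Place** $X\notin\mathbf S$ with parents $\mathbf U\subseteq\mathbf S\setminus\mathbf F$. Call an index $a$ *open* if $Z_a\in\mathbf U\cup\{0\}$, and either $a=t$ or $X$ has a larger key at $Z_a$ than $Z_{a+1}$ has. The least open index $a$ must exist and be less than $\ell$. Attach $X$ to $Z_a$ and set the stack to $(Z_0,\dots,Z_a,X)$. Add $X$ to $\mathbf S$, and also to $\mathbf F$ if $X\in\mathbf H$.
>
> **Release** the smallest $Y\in\mathbf F$. Remove it from $\mathbf F$ and set the stack to $(Y)$.

A run is *complete* if it ends with $\mathbf S=\mathbf V$ and $\mathbf F=\emptyset$. It then produces a DAG. A complete run is *accepted* if every verdict is pass and its score is finite.

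**Theorem 2.** *For every scheme of size $b$, there is a list of $n^{O(1)}$ sets $\mathbf H$ with the following properties.*

1. *Each DAG is produced by at most one complete run for each $\mathbf H$, and by one for some $\mathbf H$.*
2. *Let $Z$ be the predecessor of $X$ in a complete run. No child of $Z$ that is a proper ancestor of $X$ has a larger key at $Z$ than $X$ has.*
3. *After preprocessing in time $2^{n+O(b\ell)}$, the accepted runs for all $\mathbf H$ can be listed in order of score with polynomial delay.*

Consider the scheme that has empty notes and always passes. Each DAG of finite score then appears polynomially many times, and its copies are consecutive. Discarding them gives the following.

**Corollary 2.** *For every decomposable score, DAGs can be listed by increasing score with polynomial delay, after preprocessing in time $2^{n+O(\sqrt n\log^{3/2}n)}$.*

A class can have $n!$ members, so for classes the scheme must reject most of them. Call a directed path $X_0\to\dots\to X_m$ *nested* if

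$$\mathrm{Pa}(X_0)\subseteq\mathrm{Pa}(X_i)\subseteq\mathrm{Fa}(X_{i-1})\qquad\text{for }1\le i\le m.$$

A nested path is an *inversion of length $m$* if $X_0>X_m$. A DAG without inversions is *canonical*.

**Theorem 3.** *Every class has exactly one canonical member.*

For example, $1\to3\to2$ is canonical. The equivalent DAG $1\leftarrow3\to2$ has inversions of length one. The equivalent DAG $1\leftarrow3\leftarrow2$ has only an inversion of length two. The definition draws on the choice of roots in chain components by He et al. (2015), and on Chickering's (1995) comparison of a variable with its last parent.

The keys were chosen so that the machine follows nested paths.

**Lemma 1.** *In a complete run, let $X_0\to\dots\to X_m$ be a nested path with $m\ge1$. Suppose that $\mathrm{Pa}(X_{i+1})\setminus\mathrm{Pa}(X_0)\subseteq\mathbf M(X_i)$ for all $i<m-1$. Then the predecessor of $X_m$ is $X_{m-1}$.*

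#### 3.2.1. A Special Case: Classes with Few Parents

With at most $d$ parents, a note can describe the starts of all nested paths that end at a variable. Let $\theta(\mathbf U)$ record $\mathbf U$ itself when $|\mathbf U|\le d$, and let $\mathbf M(Z)=\mathrm{Fa}(Z)$.

The note of $X$ contains the pair $(X,\mathbf U)$. If its predecessor $Z$ is not $0$ and $\mathbf U\subseteq\mathrm{Fa}(Z)$, the note also inherits each pair $(R,\mathbf W)$ in the note of $Z$ with $\mathbf W\subseteq\mathbf U$. The verdict is fail if some inherited pair has $R>X$. This scheme has size $O(d\log n)$, and it rejects exactly the DAGs that are not canonical.

**Theorem 4.** *Classes with at most $d$ parents can be listed by increasing score with polynomial delay, after preprocessing in time $2^{n+O(d\sqrt n\log^{3/2}n)}$.*

#### 3.2.2. The General Case

Without a limit on parents, storing even one parent set is too expensive. Along a short nested path, however, the parent sets are equal outside the path. Equality can be tested with fingerprints (Karp & Rabin, 1987). So the machine can still reject all short inversions, and this leaves few members of each class.

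**Theorem 5.** *For $1\le s\le n$, a class has at most $2^{O((n/s)\log n)}$ members with no inversion of length at most $s$.*

Balancing this number against the size of the notes gives the general result.

**Theorem 6.** *For every decomposable score that is constant on classes, the classes can be listed by increasing score with delay $2^{O(n^{5/6}\log n)}$, after preprocessing in time $2^{n+O(n^{5/6}\log n)}$.*

## 4. Enumerating with the MDL Score

Consider a complete dataset of $N\ge2$ examples, in which each variable $X$ has $|X|$ values, with $2\le|X|\le r$. The local MDL score is

$$N\cdot H(X\mid\mathbf U)+c\,(|X|-1)\prod_{U\in\mathbf U}|U|,\qquad c=\tfrac12\log N,$$

where $H$ is the empirical conditional entropy. Chen, Darwiche & Choi (2018) observed that the penalty of one large family pays for changes to many other families. A crude form of their argument suffices here.

**Lemma 2.** *Let $t=\lceil(2/n)\log k\rceil$. In the $k$ best DAGs or classes, no variable has more than $\log(3nN)+2(t+1)\log r$ parents.*

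**Theorem 7.** *Fix $\epsilon>0$, and suppose that $\log N$ and $\log r$ are at most $n^{0.49}$. With no limit imposed on parents, the $k$ best DAGs and the $k$ best classes under the MDL score can be computed from the dataset in time*

1. *$O^*(2^n)$, if $k\le(2-\epsilon)^n$;*
2. *$O^*(k)$, if $k\ge(2+\epsilon)^n$;*
3. *$2^{n+o(n)}+O^*(k)$, for every $k$.*

## 5. Conclusion

We showed that the $k$ best Bayesian network structures, whether DAGs or equivalence classes, can be enumerated in time $(2^n+k)\,2^{o(n)}$. This matches the cost of reading the scores and writing the answers, up to a subexponential factor.

The results are asymptotic. They use exponential space, and we do not claim a speedup on current benchmarks of a few dozen variables. Two questions remain open. One is whether time $O^*(2^n+k)$ is possible for all $k$ and all scores. The other is whether the delay in Theorem 6 can be made polynomial.

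## Appendix A. Proofs

**Lemma 3.** *A DAG with at most $d$ parents per variable has a topological order in which every prefix equals $\mathrm{An}([j]\cup\mathbf Q)$ for some $j\ge0$ and some $\mathbf Q$ with $|\mathbf Q|\le p-d$.*

**Proof.** Let $\mathbf S$ be ancestral and let $|\mathrm{An}(X)\setminus\mathbf S|<2^t$. We claim that $\mathbf S$ can be grown to $\mathbf S\cup\mathrm{An}(X)$, one variable at a time, through sets $\mathbf S\cup\mathrm{An}(\mathbf Q)$ with $|\mathbf Q|\le dt$.

The claim is trivial for $t=0$. For $t\ge1$, we may assume by induction that $X$ has at least $2^{t-1}$ ancestors outside $\mathbf S$. Choose $Z\in\mathrm{An}(X)$ that has this property while none of its parents does. Apply the induction hypothesis to each parent of $Z$ in turn, keeping the earlier parents in $\mathbf Q$. Then add $Z$, which gives $\mathbf S\cup\mathrm{An}(Z)$. Fewer than $2^{t-1}$ ancestors of $X$ are now missing. Apply the hypothesis once more, keeping $Z$ in $\mathbf Q$. Throughout, $|\mathbf Q|\le d+d(t-1)$.

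The lemma follows by taking $\mathbf S=\mathrm{An}([j])$, $X=j+1$ and $t=\lfloor\log n\rfloor+1$, for $j=0,\dots,n-1$. □

**Proof of Theorem 1.** Call a set *closed* if it is ancestral in some member of $E$. The nodes on paths to $E$ are the classes $E[\mathbf S]$ with $\mathbf S$ closed.

*Part 2.* We first show that a closed set $\mathbf T$ that contains the leaves of $E[\mathbf S]$ contains $\mathbf S$. Take a member of $E$ with a topological order that starts with $\mathbf T$. The last variable of $\mathbf S$ in this order is a leaf of $E[\mathbf S]$. It lies in $\mathbf T$, and hence so does all of $\mathbf S$.

For a closed $\mathbf S$, record its late leaves and the largest $j$ with $[j]\subseteq\mathbf S$. The other leaves lie in $[j]$. So two closed sets with the same record contain each other. There are at most $(n+1)^{p+1}$ records with at most $p$ late leaves.

*Part 1.* If $\mathbf S$ is ancestral in a member $G$, we may replace $G[\mathbf S]$ by any equivalent DAG and obtain another member. In particular, if $\mathbf T$ is ancestral in a member $G'$, substituting $G'[\mathbf S]$ gives a member in which both $\mathbf S$ and $\mathbf S\cap\mathbf T$ are ancestral. So each set $\mathbf Q$ has a least closed superset $\mathrm{cl}(\mathbf Q)$. By the same substitution, deleting a leaf from a closed set leaves a closed set. Hence

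$$\text{every leaf of }E[\mathrm{cl}(\mathbf Q)]\text{ lies in }\mathbf Q.\tag{A.1}$$

Apply Lemma 3 to the DAG of compelled edges, and consider the closures of its prefixes. They increase from $\emptyset$ to $\mathbf V$. Closed sets contain their compelled ancestors, so each of these closures has the form $\mathbf S=\mathrm{cl}([j]\cup\mathbf Q)$ with $|\mathbf Q|\le p-d$. The next closure is $\mathbf T=\mathrm{cl}(\mathbf S\cup\{X\})$, where the compelled parents of $X$ lie in $\mathbf S$. It suffices to find a surviving path from $E[\mathbf S]$ to $E[\mathbf T]$.

Let $\mathbf C$ be the chain component of $X$. By (F1), $\mathbf S\cup\mathbf C$ is closed, so $\mathbf T\setminus\mathbf S\subseteq\mathbf C$. Take a member with a topological order in which both $\mathbf S$ and $\mathbf T$ are prefixes, and let $\mathbf P$ be a prefix between them. A leaf of $E[\mathbf P]$ that lies in $\mathbf S$ is a leaf of $E[\mathbf S]$. By (A.1), at most $p-d$ such leaves are late.

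We claim that the leaves of $E[\mathbf P]$ outside $\mathbf S$ form a clique of size at most $d$. For $\mathbf P=\mathbf T$, the only candidate is $X$, by (A.1). Suppose that the claim holds for $\mathbf P\ne\mathbf S$, and let $Y$ be the last variable of $\mathbf P$. Let $Z\notin\mathbf S$ be a leaf of $E[\mathbf P\setminus\{Y\}]$. If $Z$ were not a parent of $Y$, then $Z$ and $Y$ would be nonadjacent leaves of $E[\mathbf P]$, contrary to the claim. So every such $Z$ is a parent of $Y$ in $\mathbf C$. There are at most $d$ of these, and they form a clique by (F1). The claim follows by downward induction, so every $E[\mathbf P]$ survives.

For a DAG, Part 1 is immediate from Lemma 3. Part 2 holds as above, because an ancestral set consists of the ancestors of its leaves. □

**Lemma 4.** *In time $n^{\ell+O(1)}$, one can list $n^{O(1)}$ sets $\mathbf H$ of size $O(\ell)$ with the following property. For any $n^2$ or fewer sets of at least $\ell$ variables each, some $\mathbf H$ meets them all.*

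**Proof.** We use multiplicative weights (Littlestone & Warmuth, 1994). Give each set of exactly $\ell$ variables weight $1$, and perform $m=\lceil4n^2\ell\log n\rceil$ rounds.

In each round, build $\mathbf H$ by $\lceil(n/\ell)\ln(2n^2)\rceil=O(\ell)$ greedy choices. Each choice hits at least a fraction $\ell/n$ of the weight not yet hit. So $\mathbf H$ misses at most a fraction $1/(2n^2)$ of the weight. Double the weights of the missed sets.

The final total weight is at most $n^\ell e^{m/(2n^2)}$. Each set is therefore missed in at most $\ell\log n+0.73\,m/n^2<m/n^2$ rounds. For any $n^2$ sets, some round misses none. □

**Proof of Theorem 2.** Fix a DAG $G$ and a set $\mathbf H$. At first we ignore the requirement $a<\ell$.

*Phases.* For $i=0,1,\dots$, let $\mathbf K_i$ consist of the variables, not in an earlier $\mathbf K_j$, whose proper ancestors in $\mathbf H$ are all among $Y_1,\dots,Y_i$. Let $Y_{i+1}$ be the smallest variable of $\mathbf H\cap(\mathbf K_0\cup\dots\cup\mathbf K_i)$ other than $Y_1,\dots,Y_i$. Stop when there is none. The sets $\mathbf K_i$ then cover $\mathbf V$, since a topologically first uncovered variable would qualify for the last of them. Put $Y_0=0$.

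The releases divide a complete run for $G$ into phases $0,1,\dots$. By induction, phase $i$ starts with the stack $(Y_i)$ and places exactly $\mathbf K_i$. Indeed, a variable cannot be placed before its proper ancestors in $\mathbf H$ are released. Also, a variable placed in a later phase is a proper descendant of a variable released later, because the stack is always a directed path. So no variable of $\mathbf K_i$ can be left for later.

Let $X\in\mathbf K_i$. There is a path from $Y_i$ to $X$: this is trivial for $i=0$, and otherwise $X$ would belong to an earlier set. Let $\mathbf I(Y_i,X)$ be the set of interior variables of all such paths. By the definition of $\mathbf K_i$,

$$\mathbf I(Y_i,X)\subseteq\mathbf K_i\setminus\mathbf H.\tag{A.2}$$

*The order within a phase.* Compare two paths from $Y_i$ by the keys at the point where they diverge, and let a path precede its extensions. For $X\in\mathbf K_i$, let $\rho(X)$ be the greatest path from $Y_i$ to $X$. Give $X$ the note obtained by attaching it to the previous variable $W$ of that path. These definitions use only the notes of $0$ and of proper ancestors of $X$, so they are a valid recursion.

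Within phase $i$, write $\rho(Y_i)=(Y_i)$. Then $\rho(X)$ is $\rho(W)$ followed by $X$, since a greater path to $W$ would give a greater path to $X$. We need one observation.

> (∗) If the stack $\pi$ carries the notes just defined and $\rho(W)\le\pi<\rho(X)$, then placing $X$ makes the stack $\rho(X)$.

The inequalities force $\rho(W)$ to be a prefix of $\pi$, and they make the index of $W$ open. A smaller open index would give a path to $X$ greater than $\rho(X)$. This proves (∗).

Now place each $\mathbf K_i$ by increasing $\rho$. A parent $U\in\mathbf K_i$ of $X$ comes before $X$, since $\rho(U)$ followed by $X$ is at most $\rho(X)$. The other parents belong to earlier phases, and every parent in $\mathbf H$ has been released. So (∗) applies at each step, and we obtain a complete run.

Conversely, take any complete run for $G$, and assume inductively that its stacks and notes so far are the ones defined above. Stacks strictly increase within a phase. When $X$ is placed, $W$ is $Y_i$ or was placed earlier in the phase, so the old stack is at least $\rho(W)$. The new stack is a path from $Y_i$ to $X$, so it is at most $\rho(X)$. By (∗), it equals $\rho(X)$. Hence the run places $\mathbf K_i$ by increasing $\rho$, and it is unique.

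*Parts 1 and 2.* Take the list of Lemma 4. The DAG $G$ has at most $n^2$ sets $\mathbf I(Y,X)$, counting those with $Y=0$. Some $\mathbf H$ meets all those of size at least $\ell$. For this $\mathbf H$, (A.2) shows that each $\rho(X)$ has fewer than $\ell$ interior variables, which is the requirement $a<\ell$. This proves Part 1. Part 2 follows from the maximality of $\rho(X)$.

*Part 3.* There are $2^{n+O(b\ell)}$ states, and no state can recur in a run. At a given state, let $\mathbf D$ consist of the stacked variables and their sets $\mathbf M$. Then $|\mathbf D|=O(b\ell/\log n)$. For $\mathbf U\subseteq\mathbf S\setminus\mathbf F$, the legality, verdict and next state of a placement depend only on $X$, $\sigma=\theta(\mathbf U)$ and $\mathbf L=\mathbf U\cap\mathbf D$.

Group the placements into *bundles* by $(X,\sigma,\mathbf L)$. Over all states, there are $2^{O(b\ell)}$ such triples. A bundle consists of the sets $\mathbf U$ with summary $\sigma$ and $\mathbf L\subseteq\mathbf U\subseteq\mathbf T$, where $\mathbf T=\mathbf L\cup(\mathbf S\setminus(\mathbf F\cup\mathbf D))$.

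For each triple, each $\mathbf T\subseteq\mathbf V\setminus\{X\}$ and each $i$, let $\beta(\mathbf T,i)$ be the least score of such a $\mathbf U$ that agrees with $\mathbf T$ on $[i]$, or $\infty$ if there is none. The case $i=n$ is a look-up, and

$$\beta(\mathbf T,i-1)=\min\{\beta(\mathbf T,i),\ \beta(\mathbf T\setminus\{i\},i)\}.$$

This gives the best score in every bundle. A backward pass over the states then gives the best accepted continuation from each. At each state, arrange the passing bundles and the release move in a balanced binary tree, and store the best continuation at each of its nodes. All this takes time $2^{n+O(b\ell)}$.

An accepted run is now a sequence of polynomially many binary decisions. They select $\mathbf H$, then each move or bundle, and within a bundle the membership of $1,\dots,n$ in $\mathbf U$. The tables give the exact best score below every node of this decision tree. As in Lawler (1972), search the tree best first, breaking ties toward deeper nodes. Each expanded internal node has a child of the same value, so the next run is reached after polynomially many steps. The queue has at most $2^{n^{O(1)}}$ entries, so its operations also take polynomial time. □

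Induction along a nested path shows that

$$\mathrm{Pa}(X_i)\text{ consists of }\mathrm{Pa}(X_0)\text{ and a clique within }\{X_0,\dots,X_{i-1}\}.\tag{A.3}$$

**Proof of Lemma 1.** Suppose that the predecessor $Z$ of $X_m$ is not $X_{m-1}$. By (A.3), there are two cases. If $Z\in\mathrm{Pa}(X_0)\cup\{0\}$, let $X'=X_0$. If $Z=X_i$ with $i<m-1$, let $X'=X_{i+1}$.

In both cases $X'$ is a child of $Z$ and a proper ancestor of $X_m$, and

$$\mathrm{Pa}(X')\setminus\mathbf M(Z)\ \subseteq\ \mathrm{Pa}(X_0)\setminus\mathbf M(Z)\ \subsetneq\ \mathrm{Pa}(X_m)\setminus\mathbf M(Z).$$

The last inclusion is strict because $X_{m-1}$ lies in neither $\mathrm{Pa}(X_0)$ nor $\mathbf M(Z)$, by acyclicity. So $X'$ has a larger key at $Z$ than $X_m$ has, contradicting Part 2 of Theorem 2. □

Call a parent $Z$ of $Y$ its *host* if $\mathrm{Pa}(Y)\subseteq\mathrm{Fa}(Z)$. A variable has at most one host, since two hosts would be parents of each other. In a DAG without v-structures, every variable with parents has a host, namely its topologically last parent.

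**Lemma 5.** *If $G\ne G'$ are equivalent, then one of them has an inversion on which every variable has different parent sets in $G$ and $G'$.*

**Proof.** Let $\mathbf A$ be a maximal set that is ancestral in both DAGs and on which they agree. Then $\mathbf A\ne\mathbf V$. Each $Y\notin\mathbf A$ has the same parents $\mathbf W(Y)$ within $\mathbf A$ in both DAGs, namely its neighbors in $\mathbf A$.

Let $X$ be the smallest variable that is a root of $G-\mathbf A$ or of $G'-\mathbf A$. By symmetry, suppose that it is a root of $G-\mathbf A$. By the maximality of $\mathbf A$, it is not a root of $G'-\mathbf A$. Let $\mathbf B$ be its set of ancestors in $G'-\mathbf A$.

For $Y\in\mathbf B\setminus\{X\}$, take a shortest directed path from $Y$ to $X$ in $G'$, and let $Y^+$ be the next variable on it. The path has no chord. In $G$, its last edge points away from $X$. Since $G$ has no v-structure on the path, the whole path is reversed in $G$. Thus every variable of $\mathbf B$ has different parent sets in the two DAGs.

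Moreover $\mathbf W(Y)=\mathbf W(Y^+)$. Otherwise, a variable of $\mathbf A$ adjacent to just one of $Y$ and $Y^+$ would form a v-structure in just one of the DAGs. So $\mathbf W$ is constant on $\mathbf B$.

Next, $G'[\mathbf B]$ has no v-structure. Suppose that it has one, $P\to Y\leftarrow Q$, and choose $Y$ closest to $X$. The v-structure is also in $G$, so $Y\ne X$. The edge $Y^+\to Y$ of $G$ is reversed in $G'$, so it belongs to no v-structure. Hence $Y^+$ is adjacent to both $P$ and $Q$. By acyclicity, $G'$ contains $P\to Y^+\leftarrow Q$, which is closer to $X$. This is a contradiction.

Follow hosts in $G'[\mathbf B]$ backward from $X$ to a root $R$. Since $\mathbf W$ is constant on $\mathbf B$, the resulting path is nested in $G'$. The variable $R\ne X$ is a root of $G'-\mathbf A$, so $R>X$ by the choice of $X$. □

**Proof of Theorem 3.** Uniqueness follows from Lemma 5. For existence, choose a member $G$ that lexicographically minimizes $(|\mathrm{Pa}(1)|,\dots,|\mathrm{Pa}(n)|)$. Suppose that it has an inversion, and take a shortest one, on the variables $\mathbf P=\{X_0,\dots,X_m\}$. Its proper prefixes are nested but are not inversions, so $X_m$ is the smallest variable of $\mathbf P$.

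By (A.3), $G[\mathbf P]$ has no v-structure, and each variable of $\mathbf P$ has exactly the parents $\mathbf W=\mathrm{Pa}(X_0)$ outside $\mathbf P$. Using (F3), replace $G[\mathbf P]$ by an equivalent DAG in which $X_m$ is a root.

A cycle in the result would have to leave $\mathbf P$ and return through $\mathbf W$, but $G$ has no path from $\mathbf P$ to $\mathbf W$. The v-structures are unchanged, since every variable of $\mathbf W$ is adjacent to all of $\mathbf P$. So the result is a member of the class. In it $X_m$ has fewer parents and no smaller variable is affected, which contradicts the choice of $G$. □

**Proof of Theorem 4.** Use the scheme of Section 3.2.1. We claim that in a complete run, the note of $X$ contains $(R,\mathbf W)$ iff $\mathbf W=\mathrm{Pa}(R)$ and a nested path, possibly of length zero, leads from $R$ to $X$.

One direction is immediate from the rule for inheritance. For the other, the hypothesis of Lemma 1 holds on every nested path, because $\mathbf M(X_i)=\mathrm{Fa}(X_i)$. So each variable of the path after $R$ is attached to the previous one, and inherits the pair. Hence all verdicts are pass iff the DAG is canonical.

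Suppose that a note contains $(R,\mathbf W)$ and a later pair $(R',\mathbf W')$. Then $R'$ inherited the former pair, so $\mathbf W\subseteq\mathbf W'$. The inclusion is strict, because $\mathbf W'$ contains the predecessor of $R'$, which is $R$ or a descendant of $R$. So the sets in a note form a strict chain within $\mathrm{Pa}(X)$. To encode the note, order $\mathrm{Pa}(X)$ so that these sets are prefixes, and name at most one variable for each prefix. This takes $O(d\log n)$ bits.

By Theorems 2 and 3, each class has at least one and at most $n^{O(1)}$ accepted runs. These are listed consecutively, and we output the first. □

**Proof of Theorem 5.** Call a member *good* if it has no inversion of length at most $s$. The nested paths of length one are the covered edges. So in a good member, each covered edge leads to a larger variable.

We first show that, over all good members $G$, a variable $Y$ has at most $n(n+1)$ parent sets. Let $\mathbf C$ be its chain component. By (F1), the parents outside $\mathbf C$ are fixed, so we work in $G[\mathbf C]$. This DAG has no v-structure, and its covered edges are covered in $G$. Its skeleton has at most $n$ maximal cliques, since each is the family of its last variable.

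Take a maximal path $Y_1\to\dots\to Y_t$ of covered edges through $Y$, possibly with $t=1$. Then $Y_1<\dots<Y_t$, and

$$\mathbf Q=\mathrm{Fa}(Y_t)=\mathrm{Pa}(Y_1)\cup\{Y_1,\dots,Y_t\}$$

is a clique. Suppose that it is not maximal. A further variable adjacent to all of $\mathbf Q$ is a child of $Y_t$, and hence of all of $\mathbf Q$. Let $W$ be the topologically first such variable. Its host is $Y_t$, since a later host would also be a child of all of $\mathbf Q$. Then $Y_t\to W$ is covered, which contradicts the choice of the path. So $\mathbf Q$ is a maximal clique.

If $Y_1$ has no parents, then $\mathrm{Pa}(Y)=\{W\in\mathbf Q:W<Y\}$. Otherwise, the edge from the host of $Y_1$ is not covered, so the host's family contains some $Z\notin\mathrm{Pa}(Y_1)$. This $Z$ is adjacent to all of $\mathrm{Pa}(Y_1)$. It is adjacent to no $Y_i$, being a proper ancestor of $Y_i$ but not a parent. Therefore

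$$\mathrm{Pa}(Y)=\{W\in\mathbf Q:\ W<Y\text{ or }W\text{ is adjacent to }Z\}.$$

There are at most $n$ choices of $\mathbf Q$, and $n+1$ choices of $Z$ or its absence. This proves the bound.

Now consider the whole of a good member. Its edges from hosts form a forest, and nested paths descend in this forest. Some residue class of depths modulo $s$ contains at most $n/s$ variables. It meets every nested path with at least $s$ variables. Record the variables of this class together with their parent sets.

If two different good members had the same record, Lemma 5 would give one of them an inversion that avoids the recorded variables. That inversion would have fewer than $s$ variables, which is impossible. So the number of good members is at most the number of records, which is at most $(n^2(n+1)+1)^{n/s}$. □

**Proof of Theorem 6.** Let $s=\lceil n^{1/6}\rceil$. We use one scheme for each of the first $n^3+1$ primes $q$. Put $\varphi(\mathbf U)=\sum_{U\in\mathbf U}2^U\bmod q$ and $\theta(\mathbf U)=(|\mathbf U|,\varphi(\mathbf U))$.

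Let $\mathbf M(X)$ consist of $X$, its predecessor, the predecessor of that variable, and so on, stopping before $0$ or after $s$ variables. The note of $X$ stores this sequence, the subgraph that it induces, and $\varphi(\mathrm{Pa}(Y))$ for each $Y$ in it. The scheme has size $O(s^2+s\log n)=O(n^{1/3})$.

When $X$ is placed, consider each chain of predecessors $X_0\to\dots\to X_m=X$ with $m\le s$ and $X_0>X$. Let $\mathbf P$ be its set of variables. The verdict is fail if some such chain satisfies, for all $1\le i\le m$,

$$\mathrm{Pa}(X_i)\cap\mathbf P\subseteq\mathrm{Fa}(X_{i-1})\quad\text{and}\quad\varphi(\mathrm{Pa}(X_i)\setminus\mathbf P)=\varphi(\mathrm{Pa}(X_0)).$$

The rule can evaluate these conditions because $\varphi$ is additive. With equality of sets in place of equality of fingerprints, they say exactly that the chain is nested.

Every nested path of length at most $s$ is a chain of predecessors. This follows by induction on its length: the induction hypothesis gives $\{X_0,\dots,X_i\}\subseteq\mathbf M(X_i)$ for $i<m$, so (A.3) supplies the hypothesis of Lemma 1. Hence, for every $q$, an accepted DAG has no inversion of length at most $s$. By Theorems 2 and 5, each class has at most $2^{O(n^{5/6}\log n)}$ accepted runs in total.

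Conversely, take the canonical member of a class, and a set $\mathbf H$ for which it has a complete run. The predecessors in this run do not depend on $q$, and at most $n^2$ chains are tested. None of them is nested. So a chain can cause failure only if $q$ divides a particular nonzero integer of absolute value below $2^{n+1}$. Such an integer has at most $n$ prime divisors. Hence one of the $n^3+1$ schemes accepts the run.

Merge the lists that Theorem 2 gives for these schemes, and output the first run of each class. The preprocessing time is $2^{n+O(n^{1/3}\ell)}$, which is within the stated bound. □

**Proof of Lemma 2.** If $t>n/2$, the bound exceeds $n$. Otherwise, let the first $t$ variables be roots, and let each other variable take any subset of them as parents. This gives $2^{t(n-t)}\ge k$ DAGs with different skeletons. Each has score at most $n(N\log r+c\,r^{t+1})$.

A DAG in which some variable has $m$ parents has score at least $c\,2^m$. If it or its class is among the $k$ best, then $c\ge\frac12$ gives

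$$2^m\le n(2N\log r+r^{t+1})\le3nN\,r^{t+1}.\qquad\square$$

**Proof of Theorem 7.** By Lemma 2, we may impose a limit of

$$d=O\big(n^{0.49}(1+(\log k)/n)\big)$$

parents. Computing the remaining local scores takes time $N\cdot n^{O(d)}=2^{o(n+\log k)}$.

If $k\le(2-\epsilon)^n$, then $n^{O(d\log n)}=2^{o(n)}$, and Corollary 1 gives Part 1.

For every $k$, Corollary 2 and Theorem 4 give total time $2^{n+o(n+\log k)}+O^*(k)$. The first term is $O(k)$ when $k\ge(2+\epsilon)^n$, and it is $2^{n+o(n)}$ otherwise. This gives Parts 2 and 3. □
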